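\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE\bf Multiple Description Coding of Finite-Alphabet\\ Ergodic Sources via Random Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jalali and Weissman that relates block and stationary multiple description (MD) coding of a finite-alphabet stationary ergodic source. To pass from block codes to jointly ergodic processes, we cut the source at the heads of an independent biased coin and encode each piece with the code of its own length. No Rohlin tower or ergodic decomposition is needed. The theorem is proved at all rates when rate is measured asymptotically. With exactly prescribed message sizes it is proved at all positive rates, and we determine the correction that is necessary at rate zero. The same construction shows that the minimum cost in their universal scheme, with context lengths that grow to infinity as $o(\log n)$, converges almost surely to the optimum.
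\end{abstract}

\section{INTRODUCTION}

Suppose that a signal is sent in two packets, either of which may be lost. Each packet should yield a usable reconstruction, and the two together should yield a better one. The \emph{multiple description} (MD) problem asks which pairs of rates are compatible with which triples of distortions.

For memoryless sources, the classical achievable regions are those of El Gamal and Cover \cite{EGC} and Zhang and Berger \cite{ZB}. A recent computer-assisted result shows that the latter is not always tight \cite{BCL}. For sources with memory, the Gaussian case is solved in \cite{CTD}, and a multi-letter description of the discrete case appears in \cite{FE}.

Jalali and Weissman \cite[Theorem 2]{JW} characterized the region of a finite-alphabet stationary ergodic source by the entropy rates of reconstructions that are jointly ergodic with it, and based a universal scheme on this result. The difficult step is to turn block codes into such processes. Their outline, the only earlier proof we know of, follows the method of sliding-block coding \cite{Gray,GNO}. It places blocks along a Rohlin--Kakutani tower whose base is independent of a source block. Completing it requires this strong form of the tower theorem, a treatment of periodic sources (which have no tall towers), and a comparison of block entropies with entropy rates.

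In this paper, coin tosses replace the tower. We cut the time axis at every head and apply the code of length $n$ to every piece of length $n$. Since the coins are i.i.d.\ and independent of the source, the result is ergodic and each piece has exactly the law for which its code was designed. The entropy rates and distortions are then bounded by one explicit average of those of the block codes, plus the entropy of a coin. The construction has a single parameter and leaves no symbol uncoded. Its analysis uses only the chain rule and the usual criterion for ergodicity. Its output is not a deterministic function of the source, but the theorem does not require this.

Several ingredients are borrowed. Sparse markers and random spacing of blocks are familiar in ergodic theory \cite{KS,Shields}, as is the ergodicity of the product of an ergodic process with an i.i.d.\ one. The one-block entropy inequality and the splitting of refinement bits between the messages come from \cite{JW}. We prove what we use of these. Our contribution is to let the coins choose the block lengths, which reduces the difficult step to the computation in Theorem~\ref{thm:cuts}.

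Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:example} presents the construction. Section~\ref{sec:md} states the main theorem, including a necessary qualification at rate zero when message sizes are prescribed exactly. Section~\ref{sec:universal} applies the construction to the exhaustive-search universal scheme of \cite{JW}, and Section~\ref{sec:future} closes with a question. The proof of the main theorem consists of Theorem~\ref{thm:cuts}, its corollary, and Appendix~A.

\section{NOTATION}\label{sec:notation}

The source alphabet $\Xc$ and the reconstruction alphabet $\Xh$ are finite. The distortion measure is $d:\Xc\times\Xh\to[0,\infty)$, and $d_n(x^n,y^n)=\frac1n\sum_{t=1}^n d(x_t,y_t)$. Logarithms are binary, $h$ is the binary entropy function, and $T$ is the shift. We write $x_I$ for the restriction of a sequence to an interval $I$.

Throughout, $\bX$ is a stationary ergodic source. Processes are indexed by $\mathbb Z$. This loses nothing, since a one-sided stationary ergodic process has a two-sided stationary ergodic extension. The reconstructions at Decoders 1, 2 and 0 are denoted by $Y$, $Z$ and $W$.

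The \emph{profile} of random words $(Y^n,Z^n,W^n)$, jointly distributed with $X^n$, is the vector
\begin{align*}
\Big(&\tfrac1nH(Y^n),\ \tfrac1nH(Z^n),\ \tfrac1nH(W^n|Y^n,Z^n),\\
&\E d_n(X^n,Y^n),\ \E d_n(X^n,Z^n),\ \E d_n(X^n,W^n)\Big).
\end{align*}
All profiles lie in a fixed bounded subset of $[0,\infty)^6$. If $(\bX,\bY,\bZ,\bW)$ is jointly stationary, these vectors converge as $n\to\infty$ to
\begin{align*}
\Big(&\bar H(\bY),\ \bar H(\bZ),\ \bar H(\bW|\bY,\bZ),\\
&\E d(X_0,Y_0),\ \E d(X_0,Z_0),\ \E d(X_0,W_0)\Big),
\end{align*}
which we call the profile of the processes. Here $\bar H$ is entropy rate and $\bar H(\bW|\bY,\bZ)=\bar H(\bY,\bZ,\bW)-\bar H(\bY,\bZ)$. Vectors are compared coordinatewise.

Besides the ergodic theorem, the main proof uses two textbook facts about a finite-alphabet stationary process $\mathbf U$ \cite{Shields}.
\begin{enumerate}
\item It is ergodic if and only if $\P(A\cap T^{-t}A')$ tends to $\P(A)\P(A')$ in Ces\`aro mean for all cylinders $A,A'$.
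\item If it is ergodic, then $-\frac1n\log \P(U^n)\to\bar H(\mathbf U)$ in probability (the Shannon--McMillan theorem).
\end{enumerate}

\section{SIMPLE EXAMPLE AND CONSTRUCTION}\label{sec:example}

Let $\bX$ be the alternating sequence $\ldots0101\ldots$ with a uniform phase, and consider the block map $(x_1,x_2)\mapsto(x_1,x_1)$. Apply it to consecutive blocks, starting from a uniformly random offset. The output is all zeros or all ones, each with probability $1/2$, so it is stationary but not ergodic. In general, passing to an ergodic component controls one linear combination of the six coordinates of a profile, whereas we must control them simultaneously. Random block lengths avoid this difficulty.

Return to a general source. For every $n\ge1$ let $\phi_n:\Xc^n\to(\Xh^n)^3$ be any map, and let $v_n=(v_{n,1},\dots,v_{n,6})$ be the profile of $\phi_n(X^n)$. Fix $0<p<1$, and let $\bC$ be an i.i.d.\ Bernoulli$(p)$ process independent of $\bX$. Cut $\mathbb Z$ just before every $t$ with $C_t=1$. Almost surely this partitions $\mathbb Z$ into finite intervals, called \emph{pieces}. On each piece $I$, set
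\[
(Y_I,Z_I,W_I)=\phi_{|I|}(X_I).
\]
A given interval of length $n$ is a piece with probability $q_n=p^2(1-p)^{n-1}$. Thus the length of the piece containing $0$ has the distribution
\[
\pi_p(n)=nq_n,\qquad n\ge1.
\]

\begin{theorem}\label{thm:cuts}
The process $(\bX,\bY,\bZ,\bW)$ is stationary and ergodic, and its profile is at most
\begin{equation}\label{eq:cuts}
\sum_{n\ge1}\pi_p(n)\,v_n+h(p)\,(1,1,1,0,0,0).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Ergodicity.} Let $A,A'$ be cylinders of $\bX$ and $B,B'$ cylinders of $\bC$. For all large $t$, independence gives
\begin{multline*}
\P\big(A\cap B\cap T^{-t}(A'\cap B')\big)\\
=\P(A\cap T^{-t}A')\P(B)\P(B').
\end{multline*}
The Ces\`aro limit is $\P(A\cap B)\P(A'\cap B')$, so $(\bX,\bC)$ is ergodic. The quadruple is a measurable function of $(\bX,\bC)$ that commutes with the shift. Hence it is stationary and ergodic.

\emph{Distortion.} Given the coins, the source word on a piece of length $n$ has the law of $X^n$. For each $1\le j\le n$, time $0$ is the $j$th position of such a piece with probability $q_n$. Summing over $j$ and $n$ gives $\E d(X_0,Y_0)=\sum_n q_n\,n v_{n,4}$. The same holds for $Z$ and $W$.

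\emph{Entropy.} The coins $C^{N+1}$ determine which subintervals of $[1,N]$ are pieces. The expected number of these pieces that have length $n$ is at most $Nq_n$. They cover a position $t\in[1,N]$ unless $C_1^t$ or $C_{t+1}^{N+1}$ is all zero, so on average they miss at most $2\sum_{t\ge1}(1-p)^t\le2/p$ positions.

Condition on a value of $C^{N+1}$. By subadditivity, the entropy of $W^N$ given $(Y^N,Z^N)$ is at most the sum of $H(W_I|Y_I,Z_I)=|I|\,v_{|I|,3}$ over these pieces, plus $\log|\Xh|$ for each missed position. Averaging over the coins,
\begin{align*}
&H(W^N|Y^N,Z^N)\\
&\quad\le H(C^{N+1})+H(W^N|Y^N,Z^N,C^{N+1})\\
&\quad\le (N+1)h(p)+N\sum_n q_n\,nv_{n,3}+\frac2p\log|\Xh|.
\end{align*}
Divide by $N$ and let $N\to\infty$. The same computation, with no conditioning on other reconstructions, bounds $\bar H(\bY)$ and $\bar H(\bZ)$.
\end{proof}

\section{MULTIPLE DESCRIPTION PROBLEM}\label{sec:md}

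\subsection{Block coding}

A code of length $n$ maps $X^n$ to messages $M_i\in\{1,\dots,L_{i,n}\}$, $i=1,2$. Its decoders output
\[
Y^n=g_1(M_1),\quad Z^n=g_2(M_2),\quad W^n=g_0(M_1,M_2).
\]
All maps are deterministic. The region $\Rr^{\rm B}$ consists of the points $(R_1,R_2,D_1,D_2,D_0)$ for which there are codes, one for each $n$, such that
\[
\limsup_n\tfrac1n\log L_{i,n}\le R_i,\qquad i=1,2,
\]
and the expected distortions of $Y^n,Z^n,W^n$ have upper limits at most $D_1,D_2,D_0$.

We call the point \emph{exactly achievable} if the codes can also be chosen with $L_{i,n}\le2^{nR_i}$ for all $n$. This is the literal reading of the message sets in \cite{JW}, and we treat both conventions. Put
\[
D^*=\min_{a\in\Xh}\E d(X_0,a).
\]

\subsection{Stationary coding}

As in \cite{JW}, a vector $u=(R_{11},R_{22},R_0,D_1,D_2,D_0)$ belongs to $\Rr^{\rm P}$ if, for every $\e>0$, some stationary ergodic quadruple $(\bX,\bY,\bZ,\bW)$ has profile at most $u+(\e,\dots,\e)$. Increasing a coordinate preserves membership.

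\begin{corollary}\label{cor}
For any maps $\phi_n$ with profiles $v_n$, there is a point $v^*\in\Rr^{\rm P}$ such that
\begin{equation}\label{eq:limit}
\lambda\cdot v^*\le\limsup_n\lambda\cdot v_n\quad\text{for all }\lambda\in\mathbb R^6.
\end{equation}
\end{corollary}

\begin{proof}
Let $v^*$ be a limit point of the bounded vectors $\sum_n\pi_p(n)v_n$ as $p\to0$. Since $h(p)\to0$, Theorem~\ref{thm:cuts} gives $v^*\in\Rr^{\rm P}$. Since $\pi_p$ is a probability distribution and $\pi_p(n)\to0$ for each fixed $n$, \eqref{eq:limit} follows.
\end{proof}

Part (a) of the next theorem is the characterization of \cite[Theorem 2]{JW}. Part (b) transfers it to exact message sizes.

\begin{theorem}\label{thm:main}
Let $\bX$ be stationary and ergodic, with $\Xc$ and $\Xh$ finite.

(a) A point $(R_1,R_2,D_1,D_2,D_0)$ lies in $\Rr^{\rm B}$ if and only if there is $(R_{11},R_{22},R_0,D_1,D_2,D_0)\in\Rr^{\rm P}$ with
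\begin{equation}\label{eq:rates}
\begin{gathered}
R_{11}\le R_1,\qquad R_{22}\le R_2,\\
R_{11}+R_{22}+R_0\le R_1+R_2.
\end{gathered}
\end{equation}

(b) Every point of $\Rr^{\rm B}$ with $R_1,R_2>0$ is exactly achievable. In general, a point of $\Rr^{\rm B}$ is exactly achievable if and only if $D_i\ge D^*$ for each Decoder $i$ whose total incoming rate is zero.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\textbf{Remark:} The condition in (b) is not automatic. For the alternating source of Section~\ref{sec:example} with Hamming distortion, the choice $\bY=\bZ=\bW=\bX$ shows that the zero vector is in $\Rr^{\rm P}$. Yet a decoder with only one possible input has distortion $D^*=1/2$. Thus, at rate zero, the statement in \cite{JW} needs either the asymptotic convention or this condition.

\section{UNIVERSAL MULTIPLE DESCRIPTION CODING}\label{sec:universal}

Extend words of length $n$ periodically, and let $J$ be uniform on $\{1,\dots,n\}$. The conditional empirical entropies are
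\begin{gather*}
H_k(y^n)=H\big(y_J\,\big|\,y_{J-k}^{J-1}\big),\\
H_{k,k_1}(w^n|y^n,z^n)=H\big(w_J\,\big|\,w_{J-k}^{J-1},y_{J-k_1}^{J+k_1},z_{J-k_1}^{J+k_1}\big).
\end{gather*}
Fix weights $\lambda=(\gamma_1,\gamma_2,\gamma_0,\alpha_1,\alpha_2,\alpha_0)\ge0$. On input $x^n$, the encoder of \cite{JW} selects words $(y^n,z^n,w^n)$ that minimize
\begin{align*}
&\gamma_1H_k(y^n)+\gamma_2H_k(z^n)+\gamma_0H_{k,k_1}(w^n|y^n,z^n)\\
&\ +\alpha_1d_n(x^n,y^n)+\alpha_2d_n(x^n,z^n)+\alpha_0d_n(x^n,w^n).
\end{align*}
Denote the minimum by $e_n(x^n)$. It does not depend on the law of the source.

\begin{theorem}\label{thm:univ}
Let $\bX$ be stationary and ergodic, with $\Xc$ and $\Xh$ finite, and let $\lambda\ge0$. If $k_1\le k=o(\log n)$ and $k_1\to\infty$, then
\[
\lim_{n\to\infty}e_n(X^n)=\min_{u\in\Rr^{\rm P}}\lambda\cdot u\quad\text{almost surely}.
\]
\end{theorem}

The proof is in Appendix B. With an upper limit in place of the limit, this is \cite[Theorem 3]{JW}. The lower bound, which is asserted there without proof, follows from Corollary~\ref{cor}, a counting bound and Fatou's lemma. Kingman's theorem is used only to show that the limit exists.

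\textbf{Remark:} In \cite[Theorem 4]{JW}, the minimization is carried out by simulated annealing. The convergence of that search for a fixed input is a separate question about a finite Markov chain, which we do not treat. Theorem~\ref{thm:univ} gives the limiting cost of any search that reaches the minimum.

\section{FUTURE DIRECTIONS}\label{sec:future}

The bound \eqref{eq:cuts} is explicit: pieces of mean length $1/p$ cost at most $h(p)$ extra bits per symbol in each entropy rate. The opposite passage, from processes to blocks, relies on limit theorems and gives no speed of convergence. It would be useful to know which assumptions on the source yield a comparably explicit bound in that direction.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Proof of Theorem \ref{thm:main}}

\emph{From blocks to processes.} Take codes that achieve $(R_1,R_2,D_1,D_2,D_0)$. Since $Y^n$, $Z^n$ and $W^n$ are functions of $M_1$, $M_2$ and $(M_1,M_2)$ respectively, we have $H(Y^n)\le H(M_1)$, $H(Z^n)\le H(M_2)$, and
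\begin{align*}
&H(W^n|Y^n,Z^n)\le H(M_1|Y^n)+H(M_2|Z^n)\\
&\qquad=H(M_1)-H(Y^n)+H(M_2)-H(Z^n).
\end{align*}
(This is the inequality of \cite[Theorem 1]{JW}, where the argument is credited to Jun Chen.) Also $H(M_i)\le nR_i+o(n)$. Hence the profiles of the codes satisfy
\begin{gather*}
\limsup_n v_{n,1}\le R_1,\qquad \limsup_n v_{n,2}\le R_2,\\
\limsup_n\,(v_{n,1}+v_{n,2}+v_{n,3})\le R_1+R_2.
\end{gather*}
Let $v^*\in\Rr^{\rm P}$ be given by Corollary~\ref{cor}. By \eqref{eq:limit}, its first three coordinates satisfy \eqref{eq:rates}, and its last three are at most $D_1,D_2,D_0$. Increase the last three to these values.

\emph{From processes to blocks.} Take a point of $\Rr^{\rm P}$ that satisfies \eqref{eq:rates}. Fix $\e>0$ and a quadruple as in the definition of $\Rr^{\rm P}$. Let $a_1,a_2,a_0$ be the ceilings of $n(R_{11}+2\e)$, $n(R_{22}+2\e)$, $n(R_0+2\e)$. Using the law of the quadruple, form the lists
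\begin{align*}
\Ac_1&=\{y^n:\P(y^n)\ge2^{-a_1}\},\\
\Ac_2&=\{z^n:\P(z^n)\ge2^{-a_2}\},\\
\Ac_0(y^n,z^n)&=\{w^n:\P(w^n|y^n,z^n)\ge2^{-a_0}\},
\end{align*}
the last being empty if $\P(y^n,z^n)=0$. Their entries can be indexed by $a_1$, $a_2$ and $a_0$ bits.

Call $(y^n,z^n,w^n)$ \emph{good} for $x^n$ if each word is in its list and has distortion at most the corresponding $D_i+2\e$. Apply the Shannon--McMillan theorem to $\bY$, $\bZ$, $(\bY,\bZ)$ and $(\bY,\bZ,\bW)$, and the ergodic theorem to the distortions. It follows that $(Y^n,Z^n,W^n)$ is good for $X^n$ with probability tending to one. In particular, a good triple exists with probability tending to one.

The encoder chooses the first good triple in a fixed order, and sends fixed messages if there is none. Give message $i$ a length of $m_i=\lfloor n(R_i+4\e)\rfloor$ bits. By \eqref{eq:rates}, for large $n$,
\[
a_1\le m_1,\quad a_2\le m_2,\quad a_1+a_2+a_0\le m_1+m_2.
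\]
Put the index of $y^n$ in $M_1$, the index of $z^n$ in $M_2$, and the index of $w^n$ in the remaining positions of the two messages. When a good triple exists, each side decoder recovers its word, and Decoder 0 recovers both of these and then $w^n$. As $d$ is bounded, the expected distortions are at most $D_i+3\e$ for all $n\ge n(\e)$. Letting $\e$ decrease to zero sufficiently slowly with $n$ proves (a).

\emph{Exact message sizes.} Take codes for a point of $\Rr^{\rm B}$ with $R_1,R_2>0$. Given $n$, let $m\le n$ be the largest length with $L_{i,m}\le2^{nR_i}$ for both $i$, or $m=0$ if there is none. For each $0<\delta<1$, the length $\lfloor(1-\delta)n\rfloor$ qualifies when $n$ is large, so $m/n\to1$. Encode the first $m$ symbols and reproduce the others by a fixed letter. This adds $o(1)$ to the distortions.

Suppose that $R_1=0<R_2$ and $D_1\ge D^*$. Move the $o(n)$ bits of $M_1$ into $M_2$, let Decoder 1 repeat a letter attaining $D^*$, and shorten the code as above. The case $R_2=0<R_1$ is symmetric. If both rates vanish and all $D_i\ge D^*$, let every decoder repeat that letter. Conversely, a decoder with only one possible input outputs a fixed word, whose expected distortion is at least $D^*$ by stationarity. This proves (b).\hfill$\blacksquare$

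\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B: Proof of Theorem \ref{thm:univ}}

Put $\mu=\inf_{u\in\Rr^{\rm P}}\lambda\cdot u$ and $\Gamma=\gamma_1+\gamma_2+\gamma_0$. The variables $e_n=e_n(X^n)$ are uniformly bounded. The first two steps below are standard; their single-description versions appear in \cite{JW2}.

\emph{Upper bound.} Take a stationary ergodic quadruple with profile $v$, and use its initial words as candidates in the minimization. Fix $j$. For large $n$, replacing $k$ and $k_1$ by $j$ can only increase the empirical entropies. By the ergodic theorem, almost surely,
\begin{align*}
\lim_n H_{j,j}(W^n|Y^n,Z^n)&=H(W_0|W_{-j}^{-1},Y_{-j}^j,Z_{-j}^j)\\
&\le\tfrac1jH(W^j|Y^j,Z^j).
\end{align*}
The inequality follows from the chain rule and stationarity. Similarly, $\lim_nH_j(Y^n)\le H(Y^j)/j$, the same holds for $Z$, and the distortions converge to their expectations. Letting $j\to\infty$ gives $\limsup_ne_n\le\lambda\cdot v$ almost surely. This event involves only $\bX$, so a countable family of quadruples gives
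\begin{equation}\label{eq:upper}
\limsup_ne_n\le\mu\quad\text{almost surely}.
\end{equation}

\emph{Counting.} Let
\[
b_n=k\log|\Xh|+|\Xh|^{k+4k_1+3}\log(n+1)=o(n).
\]
We claim that, for all $y^n,z^n$,
\begin{equation}\label{eq:kraft}
\sum_{w^n}2^{-nH_{k,k_1}(w^n|y^n,z^n)-b_n}\le1.
\end{equation}
Indeed, $2^{-nH_{k,k_1}(w^n|y^n,z^n)}$ equals
\[
\prod_{t=1}^nQ\big(w_t\,\big|\,w_{t-k}^{t-1},y_{t-k_1}^{t+k_1},z_{t-k_1}^{t+k_1}\big),
\]
where $Q$ is the empirical conditional law, taken to be uniform on contexts that do not occur. It is determined by $|\Xh|^{k+4k_1+3}$ counts in $\{0,\dots,n\}$. For each fixed $Q$, the sum of the product over all $w^n$ is at most $|\Xh|^k$: discard the factors with $t\le k$, and sum over $w_n,\dots,w_{k+1}$ in that order. This proves \eqref{eq:kraft}. Taking constant side words gives the same bound for $H_k$.

\emph{Lower bound.} Recall Gibbs' inequality: if $\sum_s2^{-\ell(s|r)}\le1$ for every $r$, then $H(S|R)\le\E\ell(S|R)$. Let $\phi_n$ select a minimizing triple, and let $v_n$ be its profile. Applying \eqref{eq:kraft} to each of the three entropies gives $\lambda\cdot v_n\le\E e_n+\Gamma b_n/n$. By Corollary~\ref{cor}, Fatou's lemma for bounded variables, and \eqref{eq:upper},
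\[
\mu\le\lambda\cdot v^*\le\limsup_n\E e_n\le\E\limsup_ne_n\le\mu.
\]
Thus the infimum is attained. Together with \eqref{eq:upper}, this also gives $\limsup_ne_n=\mu$ almost surely, which is \cite[Theorem 3]{JW}.

\emph{Existence of the limit.} This step is in the spirit of the sample converses of \cite{Kieffer,YZB}. Set $c_m=b_m+\log(m(m+1))$ and
\[
F_n(x^n)=\min_\Pi\sum_{I\in\Pi}\big(|I|\,e_{|I|}(x_I)+\Gamma c_{|I|}\big),
\]
where $\Pi$ ranges over the partitions of $[1,n]$ into intervals. Then
\[
0\le F_{n+m}(x^{n+m})\le F_n(x^n)+F_m(x_{n+1}^{n+m}).
\]
Kingman's theorem \cite{Kingman} states that, for integrable functions with this property and a stationary ergodic $\bX$, the ratio $F_n(X^n)/n$ converges to a constant $\kappa$ almost surely and in mean. The partition with one interval shows that $\kappa\le\liminf_ne_n$ almost surely. It remains to prove $\mu\le\kappa$.

Now let $\phi_n(x^n)$ be the concatenation of minimizing triples on the intervals of an optimal partition $\Pi(x^n)$, and let $v_n$ be its profile. Define
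\[
\ell(\Pi,w^n|y^n,z^n)=\sum_{I\in\Pi}\big(|I|\,H_{k,k_1}(w_I|y_I,z_I)+c_{|I|}\big),
\]
using on each $I$ the context lengths assigned to block length $|I|$. By \eqref{eq:kraft}, for fixed $y^n,z^n$,
\[
\sum_{\Pi,w^n}2^{-\ell}\le\sum_\Pi\prod_{I\in\Pi}\frac1{|I|(|I|+1)}\le1.
\]
The last sum is the probability that a walk from $0$, with independent steps of size $m\ge1$ having probability $1/(m(m+1))$, visits $n$. Gibbs' inequality now gives
\[
H(W^n|Y^n,Z^n)\le H(\Pi(X^n),W^n|Y^n,Z^n)\le\E\ell,
\]
and the analogous bounds hold for $H(Y^n)$ and $H(Z^n)$. Taking the weighted sum and adding the distortions yields $n\,\lambda\cdot v_n\le\E F_n(X^n)$. Corollary~\ref{cor} then gives $\mu\le\kappa$.\hfill$\blacksquare$

\end{document}
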